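# A Sharp Threshold for Maximum Likelihood in Regression Problems with Vector-valued Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian regression with several responses and an unknown noise covariance, the maximum likelihood estimator (MLE) is defined by a non-convex problem. We locate the sample size at which this problem becomes tractable on data drawn from the model. Let $n$ be the number of observations, $m$ the number of responses, and $p$ the number of linearly independent regressors in all equations together. Fix a small $\epsilon>0$ and suppose that $n\ge C\epsilon^{-2}m^2\log n$. If $p\le(2/3-\epsilon)n$, then for every fixed design and every nonsingular noise covariance, with high probability the likelihood has exactly one stationary point. Alternating minimization, without resampling, converges to it from every starting point, eventually at a geometric rate. If instead $p$ may be as large as $(2/3+\epsilon)n$, then unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm approximates the maximum log-likelihood within $n^{1-\delta}$ on all designs, for any fixed $\delta>0$. This holds even for Seemingly Unrelated Regression (SUR) with responses that are independent standard Gaussians.

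## 1 Introduction

Systems of regressions with correlated errors have been a basic tool of econometrics since Zellner introduced the Seemingly Unrelated Regression (SUR) model [2]. Their coefficients and noise covariance are commonly estimated jointly by maximum likelihood. The usual algorithm is alternating minimization (AltMin): fit the coefficients by generalized least squares, recompute the covariance from the residuals, and repeat [3].

Jain and Tewari [1] gave finite sample guarantees for a version of AltMin that draws fresh data at each step. For random designs, they showed that it is nearly as accurate as generalized least squares with the true covariance. Their results concern estimation error, and leave open two questions about the MLE itself that their paper raises.

First, when does the procedure used in practice find the MLE? The classical theory guarantees only that its limit points are stationary [3], and the likelihood can have several local maxima [5]. As recounted in [1], the textbook treatment [4] promises neither convergence nor uniqueness, and suggests that small samples are to blame for failures.

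Second, can the MLE be computed efficiently by *any* algorithm? Hardness for adversarial responses would say little here, because the responses of statistical interest are random. The relevant question is whether the MLE can be computed when the model is true.

We show that, in the worst case over designs and for $m^2\log n\ll n$, both questions have the same answer. Let $p$ be the rank of all the regressors taken together. **The threshold is $p/n=2/3$.** Below it, with high probability, AltMin converges from everywhere to the unique MLE (Section 2). Above it, the MLE is NP-hard to approximate under randomized reductions, even when the responses are white noise (Section 3). Thus, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient algorithm tolerates a larger ratio $p/n$ than AltMin does.

When $p$ is proportional to $n$, the MLE of the covariance is in general inconsistent, so we cannot expand the likelihood around the truth. We instead prove an operator inequality which shows that *every* fixed point of AltMin is attracting. Uniqueness then follows because the positive definite cone is connected. Above the threshold, we find a design whose expected profile likelihood is maximized on a copy of the orthogonal group. A small fraction of further observations encodes an NP-hard problem on that group.

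**Illustrative Example.** Consider two equations with independent standard Gaussian errors. Give each equation $p/2$ regressors, with the two sets orthogonal to each other, and let $n\to\infty$ with $p/n=\gamma<1$. Optimize out the coefficients and both variances. Up to a constant, the negative log-likelihood per observation, as a function of the fitted correlation $c$, tends to
$$\log\left(\frac{1-\gamma}{\sqrt{1-c^2}}+\frac\gamma2\sqrt{1-c^2}\right).$$
For $\gamma\le2/3$, the only minimum is the true value $c=0$. For $\gamma>2/3$, the true value becomes a local maximum and two minima appear at $c=\pm\sqrt{3-2/\gamma}$. At $\gamma=0.8$, for instance, the MLE reports a correlation near $\pm0.71$ between independent errors. Our results say that no design breaks down earlier than this one, and that the breakdown is enough to cause computational hardness.

**Related Works.** Drton and Richardson [5] showed that the bivariate SUR likelihood can be multimodal, and that this disappears asymptotically for a fixed, correctly specified model. Drton [6] studied the likelihood equations algebraically. Chen and Banerjee [7, 8] extended the error bounds of [1] to structured coefficients and removed the resampling for random designs. Ha and Barber [9] proved local convergence of alternating minimization, with an application to multitask regression. Zwiernik, Uhler and Richards [10] showed that the likelihood of a linear covariance model is, with high probability, concave on a region containing the MLE when the sample is large enough. We are not aware of an earlier sharp threshold over all designs, or of an earlier hardness result for correctly specified SUR.

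With adversarial responses, hardness would be unsurprising. Indicator regressors turn the SUR objective into the log-determinant surrogate [11] for minimum-rank matrix completion, which is NP-hard [12]. The form of our result, in which loss of uniqueness coincides with hardness, follows that of Weitz [13] and Sly [14] for the hard-core model. We borrow from [14] the idea of building a reduction on a gadget with a broken symmetry. One step in Lemma 3 is the standard Perron–Frobenius bound for positive maps on matrices (see [15]).

**Notations.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\Sigma[e]$ for the principal submatrix indexed by $e$. The letter $C$ denotes universal constants, and a subscript indicates a permitted dependence. On positive definite matrices we use
$$\operatorname{dist}(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F.$$
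This is the geodesic distance of the Riemannian metric that gives a tangent vector $H$ at $\Sigma$ the length $\|\Sigma^{-1/2}H\Sigma^{-1/2}\|_F$. It is invariant under congruence, and any two points are joined by a minimizing geodesic [16, Chapter 6].

## 2 The Pooled Model

We prove the positive result for the pooled model of [1], which contains SUR as a special case. The data are
$$\mathbf y_i=X_i\mathbf w_*+\boldsymbol\eta_i,\qquad \boldsymbol\eta_i\overset{i.i.d.}{\sim}\mathcal N(0,\Sigma_*),\qquad 1\le i\le n,\tag{1}$$
where $\Sigma_*\succ0$ and the matrices $X_i\in\mathbb R^{m\times d}$ are *fixed and arbitrary*. After dropping redundant coefficients, we assume that $d\ge1$ and that $\mathbf w\mapsto(X_i\mathbf w)_i$ is injective. The log-likelihood is
$$\ell(\mathbf w,\Sigma)=-\frac n2\log\det\Sigma-\frac12\sum_{i=1}^n\|\Sigma^{-1/2}(\mathbf y_i-X_i\mathbf w)\|_2^2 .$$
By the MLE we always mean the joint maximizer of $\ell$.

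Let $\mathbf w(\Sigma)$ maximize $\ell(\cdot,\Sigma)$. Define the residual covariance and the profile objective by
$$S(\Sigma)=\frac1n\sum_{i=1}^n\big(\mathbf y_i-X_i\mathbf w(\Sigma)\big)\big(\mathbf y_i-X_i\mathbf w(\Sigma)\big)^T,$$
$$F(\Sigma)=-\frac2n\,\ell(\mathbf w(\Sigma),\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S(\Sigma)).$$
The stationary points of $\ell$ correspond exactly to the fixed points of $S$. AltMin iterates $S$, using all the data at every step.

---
**Algorithm 1** AltMin

**Require:** Data $(X_i,\mathbf y_i)_{i\le n}$ and $\Sigma_0\succ0$. The default is $\Sigma_0=S(I)$, the ordinary least squares residual covariance.

**for** $t=0,1,\dots$ **do**

1. Generalized least squares: $\mathbf w_t=\mathbf w(\Sigma_t)$
2. Covariance update: $\Sigma_{t+1}=S(\Sigma_t)$

---

**Definition 1.** *The total rank $p$ of the design is the rank of the $n\times md$ matrix whose $i$-th row lists the entries of $X_i$.*

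**Theorem 2** (Global Convergence Below the Threshold). *Let $0<\epsilon<1/3$ and $n\ge2$. In model (1), suppose that*
$$p\le(2/3-\epsilon)n\qquad\text{and}\qquad n\ge C\epsilon^{-2}m^2\log n .$$
*Then the following hold together with probability at least $1-n^{-10}$.*

*(a) The log-likelihood has exactly one stationary point $(\widehat{\mathbf w},\widehat\Sigma)$, and it is the MLE.*

*(b) For every $\Sigma_0\succ0$ there is $t_0\le C\epsilon^{-2}(F(\Sigma_0)-F(\widehat\Sigma))$ such that, for all $t\ge t_0$,*
$$\operatorname{dist}(\Sigma_t,\widehat\Sigma)\le(1-\epsilon/16)^{t-t_0},\qquad \ell(\widehat{\mathbf w},\widehat\Sigma)-\ell(\mathbf w_t,\Sigma_t)\le n(1-\epsilon/16)^{2(t-t_0)}.$$
*For the default start, $t_0\le C\epsilon^{-2}m\log(16\kappa)$, where $\kappa$ is the condition number of $\Sigma_*$.*

*(c) We have $\frac14\Sigma_*\preceq\widehat\Sigma\preceq4\Sigma_*$ and*
$$\frac1n\sum_{i=1}^n\|\Sigma_*^{-1/2}X_i(\widehat{\mathbf w}-\mathbf w_*)\|_2^2\le\frac{C(d+m^2\log n)}n .$$

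**Remarks:** The sample size condition involves neither the conditioning of the design nor that of $\Sigma_*$. Generalized least squares with known $\Sigma_*$ has expected error exactly $d/n$ in the loss of part (c). So the MLE matches it up to a constant whenever $d\ge m^2\log n$.

The constant $2/3$ comes from a deterministic inequality. Let $\mathcal H=\mathbb R^{m\times p}$ with the Frobenius inner product, and let $m\times m$ matrices act on $\mathcal H$ by left multiplication. For a linear operator $A$ on $\mathcal H$, its normalized partial trace is the $m\times m$ matrix $\tau(A)$ defined by
$$\mathbf u^T\tau(A)\mathbf v=\frac1p\sum_{i=1}^p\big\langle\mathbf u\mathbf e_i^T,\,A(\mathbf v\mathbf e_i^T)\big\rangle .$$
The map $\tau$ preserves positive semidefiniteness and sends the identity to $I$. It satisfies $\tau(KAK')=K\tau(A)K'$ for $m\times m$ matrices $K,K'$. Also $\operatorname{tr}\tau(A)=\operatorname{Tr}(A)/p$, where $\operatorname{Tr}$ is the trace on $\mathcal H$.

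**Lemma 3.** *Let $0<g\le2$, let $P$ be an orthogonal projection on $\mathcal H$ with complement $P^\perp$, and let $W\succeq0$ be an $m\times m$ matrix. Put $Q=PWP$ and $T=g\,\tau(Q)$. If $W+T\prec I$, then $T\preceq\frac{\sqrt g}2I$, and every symmetric $m\times m$ matrix $H$ satisfies*
$$2g\operatorname{tr}\tau(P^\perp HQH)\le\left[1-\frac{4-2g}{4-g}\Big(1-\frac{\sqrt g}2\Big)^2\right]\|H\|_F^2 .$$

We apply the lemma with $g=p/(n-p)$, so that $g<2$ exactly when $p/n<2/3$. In coordinates whitened by $\Sigma$, the matrix $W+T$ is the expectation of $S(\Sigma)$. The left side above is the quadratic form of the expected derivative of $S$. Uniform concentration then gives the following.

**Lemma 4.** *Under the assumptions of Theorem 2, with probability at least $1-n^{-10}$, the differential of $S$ has Riemannian operator norm at most $1-\epsilon/16$ at every point of*
$$\mathcal U=\{\Sigma\succ0:\ \operatorname{dist}(\Sigma,S(\Sigma))<\epsilon/100\}.$$

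A long step of AltMin gains a definite amount of likelihood, and after a short step the iteration contracts. All three results are proved in Appendix B.

## 3 Seemingly Unrelated Regression

In the SUR model, response $j$ has its own design $X^{(j)}\in\mathbb R^{n\times d_j}$ and its own coefficient vector. This is model (1) with block diagonal $X_i$. Here $d=\sum_jd_j$ and
$$p=\operatorname{rank}\,[X^{(1)}\ \cdots\ X^{(m)}].$$
Theorem 2 therefore applies to SUR. We now show that no efficient algorithm improves its constant, even for SUR with $\mathbf w_*=0$ and $\Sigma_*=I$. To make the input finite, we round the responses to multiples of $2^{-n}$ and compute $\ell$ from the rounded values.

**Theorem 5** (Hardness Above the Threshold). *Fix $0<\epsilon<1/3$ and $0<\delta<1/2$. Suppose that a randomized polynomial-time algorithm has the following property for all large $n$ and all SUR designs with entries in $\{0,1\}$ that satisfy*
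$$p\le(2/3+\epsilon)n,\qquad m\le n^\delta .$$
*Given the design and i.i.d. $\mathcal N(0,1)$ responses, it outputs a number within $n^{1-\delta}$ of $\max\ell$ with probability at least $2/3$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

**Remarks:** The probability is over both the responses and the algorithm. Since $\ell$ can be evaluated efficiently, it is equally hard to find parameters whose log-likelihood is within $n^{1-\delta}$ of the maximum. For large $n$, these instances satisfy every hypothesis of Theorem 2 except the bound on $p/n$. They are also statistically easy, because ordinary and generalized least squares coincide when $\Sigma_*=I$. The hardness lies in maximizing the likelihood.

### 3.1 Designs with a Broken Symmetry

Assign to each observation $i$ a nonempty *active set* $e_i\subseteq[m]$. Give equation $j$, as regressors, the indicators of the observations $i$ with $j\notin e_i$. The total rank $p$ is then the number of observations with $e_i\ne[m]$. Indicators are only a convenient basis, since rotating the $n$ observations preserves both the likelihood and the law of the noise.

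The residuals outside $e_i$ are free parameters. Minimizing over them, by the Schur complement formula, gives
$$F(\Sigma)=\log\det\Sigma+\frac1n\sum_{i=1}^n\mathbf y_{i,e_i}^T\,\Sigma[e_i]^{-1}\,\mathbf y_{i,e_i}.\tag{2}$$
For standard Gaussian responses, its expectation is
$$\bar F(\Sigma)=\log\det\Sigma+\frac1n\sum_{i=1}^n\operatorname{tr}\Sigma[e_i]^{-1}.\tag{3}$$

Split $m=2k$ equations into two groups $U_1,U_2$ of size $k$. Most observations will have active set $[m]$, $U_1$ or $U_2$. This leads to the function
$$F_0(\Sigma)=\log\det\Sigma+\alpha\operatorname{tr}\Sigma^{-1}+\beta\operatorname{tr}\Sigma[U_1]^{-1}+\beta\operatorname{tr}\Sigma[U_2]^{-1}.$$

**Lemma 6.** *Let $0<\alpha<\beta$ and $\rho=\sqrt{1-\alpha/\beta}$. The minimum of $F_0$ is $F_0^*=2k+k\log(4\alpha\beta)$. It is attained exactly at the matrices*
$$\Sigma_O=2\beta\begin{bmatrix}I&\rho O\\ \rho O^T&I\end{bmatrix},\qquad O\in\mathbb R^{k\times k}\text{ orthogonal}.$$
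*Moreover, if $F_0(\Sigma)\le F_0^*+\zeta$ with $\zeta\le1/C_\rho$, then $\|\Sigma-\Sigma_O\|_2\le C_\rho\beta\sqrt\zeta$ for some orthogonal $O$.*

The example in Section 1 is the case $k=1$, $\alpha=1-\gamma$, $\beta=\gamma/2$. There $F$ converges to $F_0$ locally uniformly, in probability. So for $\gamma>2/3$, the likelihood has at least two local maxima with probability tending to one. Thus the constant in Theorem 2(a) is sharp without any complexity assumption.

### 3.2 Encoding a Hard Problem

We reduce from *2-2 set splitting*, which is NP-hard [17]. The input is a family $\mathcal C$ of four-element subsets of $[N]$. It is *splittable* if some $\sigma\in\{\pm1\}^N$ sums to zero on every member. By adding unused elements, we may take $N$ even and large.

Let $k=2N$, identify $U_2$ with $[N]\times\{+,-\}$, and single out two equations $a,b\in U_1$. A *test* is a pair $(A,\mathcal P)$, where $A\subseteq\{a,b\}$ and $\mathcal P$ partitions $U_2$ into blocks of equal size. We use the following tests.

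- For $A=\{a\}$ and for $A=\{b\}$, take the partition into singletons.
- For each $c\in\mathcal C$, take $A=\{a,b\}$. The blocks are $c\times\{+\}$, $c\times\{-\}$, and the sets $\{i,i'\}\times\{+,-\}$ for a fixed pairing of $[N]\setminus c$.

Let $\mathcal E$ list the sets $A\cup J$, over all tests $(A,\mathcal P)$ and all $J\in\mathcal P$. Define
$$h(\Sigma)=\sum_{e\in\mathcal E}\operatorname{tr}\Sigma[e]^{-1}.$$

**Lemma 7.** *There is an explicit number $h_*$ such that $h(\Sigma_O)\ge h_*$ for every orthogonal $O$. If $\mathcal C$ is splittable, equality holds for some $O$. Otherwise, $h(\Sigma_O)\ge h_*+\rho^4/(100\beta k^2)$ for every $O$.*

Theorem 5 follows by giving a small fraction of the observations the active sets in $\mathcal E$. Proofs are in Appendix C.

The threshold concerns the worst design, and particular designs, such as those with identical regressors in all equations, remain easy beyond it. We do not know whether the condition $n\ge C\epsilon^{-2}m^2\log n$ in Theorem 2 can be relaxed to $n\ge C_\epsilon m$.

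## A Technical Lemmas

**Lemma 8** ([18, Lemma 1]). *For a standard Gaussian vector $\mathbf z$, a matrix $A\succeq0$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$|\mathbf z^TA\mathbf z-\operatorname{tr}A|\le2\|A\|_F\sqrt x+2\|A\|_2\,x .$$

**Lemma 9** ([19, Corollary 5.35]). *Let $r\ge m$. With probability at least $1-2e^{-x^2/2}$, all singular values of a standard Gaussian $m\times r$ matrix lie within $\sqrt m+x$ of $\sqrt r$.*

**Lemma 10** ([20], in the form given in [21]). *If $s\ge k$, then $s$ real polynomials of degree at most $\Delta\ge1$ in $k$ variables realize at most $(8e\Delta s/k)^k$ sign vectors in $\{-,0,+\}^s$.*

**Lemma 11.** *Let $m\le n$ and $n\ge C$, and let $\mathbf z$ be standard Gaussian in $\mathbb R^{mn}$. Let $\{A_\theta\}$ be positive semidefinite matrices indexed by a subset of $\mathbb R^k$, $k\le2m^2$, with $\|A_\theta\|_2\le9$ and $\operatorname{tr}A_\theta\le b$. Suppose that each entry of $A_\theta$ is a ratio of polynomials in $\theta$ of degree at most $10mn$, with positive denominator. Then, with probability at least $1-n^{-11}$,*
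$$\sup_\theta|\mathbf z^TA_\theta\mathbf z-\operatorname{tr}A_\theta|\le C(\sqrt{b\Lambda}+\Lambda),\qquad\Lambda=m^2\log n .$$

*Proof.* Compare each entry of $A_\theta$ with each multiple of $n^{-5}$ in $[-9,9]$. After clearing denominators, the outcomes are the signs of at most $19n^9$ polynomials. By Lemma 10, they divide the index set into at most $e^{C\Lambda}$ classes.

Choose one representative from each class. Since $\|A_\theta\|_F^2\le9b$, Lemma 8 and a union bound give the claim for all representatives with probability at least $1-n^{-12}$.

Two matrices in the same class differ by at most $n^{-5}$ in each entry, and hence by at most $n^{-3}$ in spectral norm and in trace. By Lemma 8, $\|\mathbf z\|_2^2\le4mn$ with probability at least $1-2e^{-n/2}$. On this event, passing to a representative changes $\mathbf z^TA_\theta\mathbf z-\operatorname{tr}A_\theta$ by at most $5/n$. $\square$

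**Lemma 12.** *For positive definite $S$ and $\Sigma$, let $\mathcal D(S,\Sigma)=\operatorname{tr}(\Sigma^{-1}S-I)-\log\det(\Sigma^{-1}S)$. Then*
$$\mathcal D(S,\Sigma)\ge\tfrac13\min\{\operatorname{dist}(S,\Sigma)^2,1\}.$$
*If $\operatorname{dist}(S,\Sigma)\le1$, then also $\mathcal D(S,\Sigma)\le\operatorname{dist}(S,\Sigma)^2$.*

*Proof.* Let $e^{x_j}$ be the eigenvalues of $\Sigma^{-1}S$. Then $\mathcal D=\sum_j(e^{x_j}-1-x_j)$ and $\operatorname{dist}^2=\sum_jx_j^2$. The function $e^x-1-x$ is at least $\frac13\min\{x^2,1\}$ everywhere, and at most $x^2$ on $[-1,1]$. $\square$

## B Proofs of Claims from Section 2

*Proof of Lemma 3.* Let $V=I-W$, so that $V\succ T\succeq0$. Since $0\preceq W\preceq I$, we have $0\preceq Q\preceq P$. Moreover $Q=PQ=QP$ and $PVP=P-Q$. Hence
$$QVQ=Q^2-Q^3\preceq Q/4.\tag{4}$$

Let $\Xi=gQ-T$, a self-adjoint operator on $\mathcal H$. Define a linear map on symmetric $m\times m$ matrices by
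$$\Phi(H)=\tau(\Xi H\Xi)=g^2\tau(QHQ)-THT .$$
The first expression shows that $\Phi$ preserves the semidefinite order. It is also self-adjoint, because $\operatorname{tr}(H'\Phi(H))=\operatorname{Tr}(H'\Xi H\Xi)/p$. By (4) and $V\succeq T$,
$$0\preceq\Phi(V)\preceq\frac g4T-T^3.\tag{5}$$
This forces $T\preceq\frac{\sqrt g}2I$, which is the first claim. In particular,
$$\Omega:=I-T\succeq\Big(1-\frac{\sqrt g}2\Big)I\succ0 .$$

Put $\lambda_0=g/(4-g)\le1$. For every real $x$,
$$x^2+\lambda_0(1-x)^2\ge\frac{\lambda_0}{1+\lambda_0}=\frac g4 .$$
Apply this to the eigenvalues of $T$ in (5), and use $T\preceq V$ once more:
$$\Phi(V)\preceq\lambda_0\,\Omega T\Omega\preceq\lambda_0\,\Omega V\Omega.\tag{6}$$

We claim that every symmetric $H$ satisfies
$$|\operatorname{tr}(H\Phi(H))|\le\lambda_0\operatorname{tr}(H\Omega H\Omega).\tag{7}$$
The map $H\mapsto\Omega H\Omega$ is self-adjoint and positive definite. So it suffices to show that $|\lambda|\le\lambda_0$ whenever $\Phi(H)=\lambda\Omega H\Omega$ with $H\neq0$. Let $s>0$ be the least number with $-sV\preceq H\preceq sV$. Applying $\Phi$ and using (6) gives
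$$\pm\lambda\,\Omega H\Omega\preceq s\lambda_0\,\Omega V\Omega .$$
Therefore $\pm\lambda H\preceq s\lambda_0V$, and the minimality of $s$ gives $|\lambda|\le\lambda_0$. This proves (7).

Finally, $HQH\succeq0$ and $2gP\succeq g^2Q$. Hence
$$\begin{aligned}
2g\operatorname{tr}\tau(P^\perp HQH)&=2\operatorname{tr}(H^2T)-\frac{2g}p\operatorname{Tr}(PHQH)\\
&\le2\operatorname{tr}(H^2T)-\frac{g^2}p\operatorname{Tr}(QHQH)\\
&=2\operatorname{tr}(H^2T)-\operatorname{tr}(HTHT)-\operatorname{tr}(H\Phi(H))\\
&=\|H\|_F^2-\operatorname{tr}(H\Omega H\Omega)-\operatorname{tr}(H\Phi(H))\\
&\le\|H\|_F^2-(1-\lambda_0)\operatorname{tr}(H\Omega H\Omega),
\end{aligned}$$
where the last step is (7). The lemma follows from $\operatorname{tr}(H\Omega H\Omega)\ge(1-\sqrt g/2)^2\|H\|_F^2$. $\square$

*Proof of Lemma 4.* Let $\eta=\epsilon/100$ and $g=p/(n-p)$. The assumption on $p$ gives $g\le2-3\epsilon$. So the bracket in Lemma 3 is at most
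$$1-\tfrac32\epsilon\,(1-1/\sqrt2)^2\le1-\epsilon/8 .$$

**Normalization.** Multiplying all $X_i$ and $\mathbf y_i$ by $\Sigma_*^{-1/2}$ conjugates $S$ by a congruence, shifts $F$ by a constant and preserves $p$. Subtracting $X_i\mathbf w_*$ from $\mathbf y_i$ changes neither $S$ nor $F$. We may therefore assume $\Sigma_*=I$ and $\mathbf w_*=0$.

The rows of the matrices $[X_1\mathbf w\ \cdots\ X_n\mathbf w]$ all lie in one $p$-dimensional subspace of $\mathbb R^n$. Rotate the observations so that this subspace is spanned by the first $p$ coordinates. The fitted values then form a $d$-dimensional subspace $\mathcal L\subseteq\mathcal H$. The response matrix is $[Z_1\ Z_0]$, where $Z_1\in\mathcal H$ and $Z_0\in\mathbb R^{m\times(n-p)}$ are standard Gaussian. Write $\mathbf z$ for the vector of all their entries.

**The map and its derivative.** For $\Sigma\succ0$, let $G=\Sigma^{-1/2}$, let $P$ project onto $(G\mathcal L)^\perp$, and let $R=PGZ_1$. The whitened residual matrix is $[R\ \ GZ_0]$, so
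$$GS(\Sigma)G=\frac1n\big(RR^T+GZ_0Z_0^TG\big).$$

Now move along $\Sigma_s=G^{-1}(I+sH)G^{-1}$, keeping the whitening matrix $G$ fixed. The residual $R_s\in R+G\mathcal L$ is determined by
$$P^\perp(I+sH)^{-1}R_s=0 .$$
Differentiating at $s=0$ gives $\dot R=P^\perp HR$. So the derivative of $GS(\Sigma_s)G$ is $\mathcal J(H)=(\dot RR^T+R\dot R^T)/n$, and
$$\langle H',\mathcal J(H)\rangle=\frac2n\langle P^\perp H'R,\,P^\perp HR\rangle .$$
In particular, $\mathcal J$ is self-adjoint and positive semidefinite on symmetric matrices.

Put $W=\frac{n-p}nG^2$, $Q=PWP$ and $T=g\tau(Q)$. For a fixed operator $A$ on $\mathcal H$, we have $\mathbb E[(AZ_1)(AZ_1)^T]=p\,\tau(AA^*)$. Hence, for fixed $\Sigma$ and $H$,
$$\mathbb E[GS(\Sigma)G]=W+T,\qquad\mathbb E\langle H,\mathcal J(H)\rangle=2g\operatorname{tr}\tau(P^\perp HQH).$$

**Uniform concentration.** Apply Lemma 11 to the following three families of quadratic forms in $\mathbf z$:
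$$\|R^T\mathbf u\|_2^2+\|Z_0^TG\mathbf u\|_2^2,\qquad\|P^\perp HR\|_F^2,\qquad\|P^\perp GZ_1\|_F^2 .$$
Here $0\prec G\preceq3I$, $\|\mathbf u\|_2\le1$, and $H$ is symmetric with $\|H\|_F\le1$. Each family has at most $2m^2$ parameters and spectral norms at most $9$. The traces are at most $9n$, $9p$ and $9d$, respectively.

If $B:\mathbb R^d\to\mathcal H$ is injective with range $\mathcal L$, then
$$P^\perp=GB(B^*G^2B)^{-1}B^*G .$$
Its entries are ratios of polynomials in $G$ of degree at most $2d\le2mn$, with denominator $\det(B^*G^2B)>0$. The matrix of each form contains at most three factors $P$ or $P^\perp$, and at most four further linear factors. So the degree condition of Lemma 11 holds.

Combine Lemma 11 with Lemmas 8 and 9, using $n-p\ge n/3$ and $n\ge C\epsilon^{-2}\Lambda$. With probability at least $1-n^{-10}$,
$$Z_0Z_0^T/n\succeq I/4,\qquad\|\mathbf z\|_2^2\le4mn,\tag{8}$$
and, for all $0\prec G\preceq3I$ and all symmetric $H$,
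$$\|GS(\Sigma)G-W-T\|_2\le\eta,\tag{9}$$
$$\langle H,\mathcal J(H)\rangle\le2g\operatorname{tr}\tau(P^\perp HQH)+\eta\|H\|_F^2,\tag{10}$$
$$\|P^\perp GZ_1\|_F^2\le C(d+\Lambda).\tag{11}$$
We work on this event. By (8), $S(\Sigma)\succeq I/4$ for every $\Sigma$.

**Contraction.** Let $\Sigma\in\mathcal U$. Then
$$e^{-\eta}I\preceq GS(\Sigma)G\preceq e^\eta I .$$
Together with $S(\Sigma)\succeq I/4$, this gives $G\preceq3I$. By (9), $W+T\prec(1+3\eta)I$. Apply Lemma 3 to $W/(1+3\eta)$ and use (10) to obtain
$$T\preceq\frac{1+3\eta}{\sqrt2}\,I,\qquad\|\mathcal J\|\le1-\epsilon/8+4\eta .\tag{12}$$
Measuring the image tangent vector at $S(\Sigma)$ rather than at $\Sigma$ multiplies its length by at most $e^\eta$. So the differential of $S$ has norm at most $e^\eta(1-\epsilon/8+4\eta)\le1-\epsilon/16$. $\square$

*Proof of Theorem 2.* We keep the normalization above and work on the event (8)–(11).

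**Every trajectory enters $\mathcal U$.** Evaluating the likelihood at $(\mathbf w(\Sigma),S(\Sigma))$ gives
$$F(S(\Sigma))\le\log\det S(\Sigma)+m=F(\Sigma)-\mathcal D(S(\Sigma),\Sigma).\tag{13}$$
Since $S(\Sigma)\succeq I/4$, the equality also shows that $F$ is bounded below. By Lemma 12, each step taken from outside $\mathcal U$ lowers $F$ by at least $\eta^2/3$. Hence $\Sigma_{t_0}\in\mathcal U$ for some
$$t_0\le3\eta^{-2}\big(F(\Sigma_0)-\inf F\big).$$

**After that, the steps contract.** Let $\Sigma\in\mathcal U$, and let $c:[0,L]\to\{\Sigma'\succ0\}$ be the unit-speed minimizing geodesic from $\Sigma$ to $S(\Sigma)$. Thus $L<\eta$. Suppose that it leaves the open set $\mathcal U$, for the first time at $s$. Lemma 4 gives $\operatorname{dist}(S(\Sigma),S(c(s)))\le s$, and so
$$\operatorname{dist}\big(c(s),S(c(s))\big)\le(L-s)+s<\eta .$$
This is a contradiction. The whole geodesic therefore lies in $\mathcal U$, and Lemma 4 gives
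$$\operatorname{dist}\big(S(\Sigma),S(S(\Sigma))\big)\le(1-\epsilon/16)L .$$
By induction and completeness of the metric, $\Sigma_t$ converges to a fixed point $\Sigma_\infty$. For $t\ge t_0$,
$$\operatorname{dist}(\Sigma_t,\Sigma_\infty)\le\frac{16\eta}\epsilon(1-\epsilon/16)^{t-t_0}\le(1-\epsilon/16)^{t-t_0}.\tag{14}$$

**Part (a).** Every fixed point is the center of a ball contained in $\mathcal U$, and by Lemma 4 it attracts this ball. Since $S$ is continuous, its basin of attraction is open. The basins of the fixed points are disjoint, and we have shown that they cover the positive definite cone. The cone is connected, so there is exactly one fixed point $\widehat\Sigma$. By (13), $F(\widehat\Sigma)\le F(\Sigma_0)$ for every $\Sigma_0$. Hence this fixed point gives the MLE.

**Part (b).** The first bound is (14). Evaluating the likelihood at $(\widehat{\mathbf w},\Sigma_t)$ gives
$$F(\Sigma_t)\le\log\det\Sigma_t+\operatorname{tr}(\Sigma_t^{-1}\widehat\Sigma)=F(\widehat\Sigma)+\mathcal D(\widehat\Sigma,\Sigma_t).$$
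The second bound follows from Lemma 12.

For the default start, return to the original coordinates. Ordinary least squares minimizes the residual sum of squares, so (8) gives $\operatorname{tr}S(I)\le4m\lambda_{\max}(\Sigma_*)$. By (13) and the AM–GM inequality,
$$F(S(I))\le m\log(4\lambda_{\max}(\Sigma_*))+m .$$
Since $\widehat\Sigma\succeq\Sigma_*/4$, we also have $F(\widehat\Sigma)\ge m\log(\lambda_{\min}(\Sigma_*)/4)+m$. The difference is at most $m\log(16\kappa)$.

**Part (c).** In the normalized coordinates, $\widehat\Sigma\succeq I/4$. At $\Sigma=\widehat\Sigma$, (9) and (12) give
$$G^2\succeq W\succeq(1-\eta)I-T\succeq I/4,$$
so $\widehat\Sigma\preceq4I$. The matrix of fitted values is $G^{-1}P^\perp GZ_1$. By (11), its squared Frobenius norm is at most $C(d+\Lambda)$. $\square$

## C Proofs of Claims from Section 3

*Proof of Lemma 6.* Let $A_1=\Sigma[U_1]$ and $A_2=\Sigma[U_2]$. Write the off-diagonal block of $\Sigma$ as $A_1^{1/2}KA_2^{1/2}$, where $\|K\|_2<1$. The block determinant and inverse formulas give
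$$\log\det\Sigma=\log\det A_1+\log\det A_2+\log\det(I-KK^T),$$
$$\operatorname{tr}\Sigma^{-1}=\operatorname{tr}\big(A_1^{-1}(I-KK^T)^{-1}\big)+\operatorname{tr}\big(A_2^{-1}(I-K^TK)^{-1}\big).$$

Let $\mu(x)=\alpha/(1-x)+\beta$, and let $x_1,\dots,x_k$ be the eigenvalues of $KK^T$. We use the two identities
$$\log\det A+\operatorname{tr}(A^{-1}M)=\log\det M+k+\mathcal D(M,A),$$
$$\mu(x)\sqrt{1-x}=2\sqrt{\alpha\beta}\,\cosh\Big(\frac12\log\frac{1-x}{1-\rho^2}\Big).$$
They yield
$$F_0(\Sigma)-F_0^*=\mathcal D(\mu(KK^T),A_1)+\mathcal D(\mu(K^TK),A_2)+2\sum_{j=1}^k\log\cosh\Big(\frac12\log\frac{1-x_j}{1-\rho^2}\Big).$$
Every term is nonnegative. Since $\mu(\rho^2)=2\beta$, all the terms vanish exactly when $K=\rho O$ with $O$ orthogonal and $A_1=A_2=2\beta I$.

Now suppose that the sum is at most a sufficiently small $\zeta$. Then $|x_j-\rho^2|\le C_\rho\sqrt\zeta$ for all $j$. So $\|K-\rho O\|_2\le C_\rho\sqrt\zeta$ for the polar factor $O$ of $K$. Also, $\mu(KK^T)$ and $\mu(K^TK)$ are within $C_\rho\beta\sqrt\zeta$ of $2\beta I$ in spectral norm. By Lemma 12, so are $A_1$ and $A_2$. The bound on $\|\Sigma-\Sigma_O\|_2$ follows. $\square$

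*Proof of Lemma 7.* Fix a test $(A,\mathcal P)$. For $J\in\mathcal P$, let $O_{AJ}$ be the submatrix of $O$ with rows $A$ and columns $J$, and put $\Gamma_J=O_{AJ}O_{AJ}^T$. With $\psi(x)=1/(1-\rho^2x)$, block inversion gives
$$\operatorname{tr}\Sigma_O[A\cup J]^{-1}=\frac{|J|-|A|+2\operatorname{tr}\psi(\Gamma_J)}{2\beta}.\tag{15}$$

The rows of $O$ are orthonormal, so $\sum_{J\in\mathcal P}\Gamma_J=I$. Also $\psi''\ge2\rho^4$ on $[0,1]$. Expand $\psi$ around $1/|\mathcal P|$ at each eigenvalue of each $\Gamma_J$. The linear terms sum to zero, leaving
$$\sum_{J\in\mathcal P}\operatorname{tr}\psi(\Gamma_J)\ge|\mathcal P|\,|A|\,\psi(1/|\mathcal P|)+\rho^4\sum_{J\in\mathcal P}\big\|\Gamma_J-I/|\mathcal P|\big\|_F^2 .$$
Let $h_*$ be the sum of (15) over $\mathcal E$, with each $\Gamma_J$ replaced by $I/|\mathcal P|$. Then
$$h(\Sigma_O)\ge h_*+\frac{\rho^4}\beta\sum_{(A,\mathcal P)}\sum_{J\in\mathcal P}\big\|\Gamma_J-I/|\mathcal P|\big\|_F^2,\tag{16}$$
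and $h(\Sigma_O)=h_*$ if all these deviations vanish.

Suppose that $\sigma$ splits $\mathcal C$. Define
$$O_{a,(i,\pm)}=1/\sqrt k,\qquad O_{b,(i,\pm)}=\pm\sigma_i/\sqrt k .$$
These two rows are orthonormal, so they extend to an orthogonal matrix. The singleton tests have $\Gamma_J=1/k$. On every four-element block, the entries of row $b$ sum to zero, so $\Gamma_J=(4/k)I$. Hence $h(\Sigma_O)=h_*$.

Conversely, suppose that $h(\Sigma_O)<h_*+\rho^4/(100\beta k^2)$. By (16), every entry of every $\Gamma_J-I/|\mathcal P|$ is at most $1/(10k)$ in absolute value. The singleton tests give $k|O_{av}O_{bv}|\in[0.9,1.1]$ for all $v\in U_2$. Let $\sigma_i$ be the sign of $O_{a,(i,+)}O_{b,(i,+)}$. For $c\in\mathcal C$, the off-diagonal entry of $\Gamma_{c\times\{+\}}$ gives
$$\Big|\sum_{i\in c}\sigma_i\Big|\le k\,\Big|\sum_{i\in c}O_{a,(i,+)}O_{b,(i,+)}\Big|+0.4\le0.5 .$$
The left side is an integer, so $\sigma$ splits $\mathcal C$. $\square$

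*Proof of Theorem 5.* Given $\mathcal C$, construct $\mathcal E$ as in Section 3.2. Put
$$q=|\mathcal E|\ge m,\qquad\nu=\lceil1/(3\epsilon)\rceil\ge2,\qquad r=q^{\lceil30/\delta\rceil}.$$
By padding the instance, we may assume that $q$ is large in terms of $\epsilon$ and $\delta$.

**The design.** Use the following groups of observations.

| Active set | Number of observations |
|---|---|
| $[m]$ | $(\nu-1)rq^9$ |
| $U_1$ | $\nu rq^9$ |
| $U_2$ | $\nu rq^9$ |
| each $e\in\mathcal E$ | $r$ |

Then $n=(3\nu-1)rq^9+rq\le3\nu rq^9$, which is polynomial in the size of the instance. Moreover $m\le n^\delta$ and
$$\frac pn\le1-\frac{\nu-1}{3\nu}\le\frac23+\epsilon .$$
By (3), $\bar F=F_0+\omega h$, where
$$\beta=\frac{\nu rq^9}n\in\Big[\frac13,\frac12\Big],\qquad\alpha=\Big(1-\frac1\nu\Big)\beta,\qquad\omega=\frac rn\in\Big[\frac1{3\nu q^9},\frac1{q^9}\Big].$$
In particular $\rho^2=1/\nu$.

**A gap for the expected objective.** Let $v_*=F_0^*+\omega h_*$ and $\Delta=1/(100\nu^2q^2)$. If $\mathcal C$ is splittable, Lemmas 6 and 7 give $\min\bar F\le v_*$.

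Suppose that $\mathcal C$ is not splittable. We claim that $\min\bar F\ge v_*+\omega\Delta/2$. It suffices to consider $\Sigma$ with $\bar F(\Sigma)\le v_*+\omega\Delta$.

Each set in $\mathcal E$ has at most six elements, and $\lambda_{\min}(\Sigma_O)=2\beta(1-\rho)\ge1/6$. So $h_*\le Cq$, and $h$ is $Cq$-Lipschitz in spectral norm on a ball of constant radius around each $\Sigma_O$. Since $h\ge0$,
$$F_0(\Sigma)-F_0^*\le\omega(h_*+\Delta)\le Cq^{-8}.$$
By Lemma 6, $\|\Sigma-\Sigma_O\|_2\le C_\nu q^{-4}$ for some $O$. By Lemma 7, for large $q$,
$$h(\Sigma)\ge h(\Sigma_O)-C_\nu q^{-3}\ge h_*+\Delta/2 .$$
Together with $F_0\ge F_0^*$, this proves the claim. The two cases are therefore separated by
$$\frac{\omega\Delta}2\ge\frac1{600\,\nu^3q^{11}}.\tag{17}$$

**Random responses.** There are $q+3$ groups, each with at least $r$ observations. By Lemma 9, with probability at least $0.99$, the empirical second moment matrix of every group lies between $(1-\xi)I$ and $(1+\xi)I$, where $\xi=C\sqrt{q/r}$. The effect of rounding is absorbed into $C$.

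On this event, the sum in (2) is within a factor $1\pm\xi$ of the sum in (3), simultaneously for all $\Sigma$. The latter sum is homogeneous of degree $-1$ in $\Sigma$. Multiplying it by $1\pm\xi$ therefore shifts $\min\bar F$ by exactly $m\log(1\pm\xi)$. Hence
$$|\min F-\min\bar F|\le2m\xi\le Cq^{-13}.\tag{18}$$

**The reduction.** Draw rounded Gaussian responses, which can be done in polynomial time to within total variation distance $0.01$, and run the assumed algorithm. Since $\max\ell=-\frac n2\min F$, a successful run determines $\min F$ to within $2n^{-\delta}\le2q^{-30}$. For large $q$, this error and (18) together are less than a quarter of the gap (17).

The number $v_*$ is computable to the required precision in polynomial time. Comparing the estimate with $v_*+\omega\Delta/4$ therefore decides whether $\mathcal C$ is splittable, with error probability at most $1/3+0.02$. Independent repetition reduces the error, and so $\mathsf{NP}\subseteq\mathsf{BPP}$. $\square$
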